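# MINIMAX ESTIMATION OF INTEGRATED SQUARED DENSITY DERIVATIVES UNDER POLYNOMIAL ρ-MIXING

Claude

*Autonomous unpublished manuscript*

### Abstract

We estimate the integral of a squared derivative of order $d$ of a bounded density in a Sobolev ball of order $s>d$ on $\mathbb R^p$. The observations are stationary, with maximal correlation coefficients $\rho(g)\le Ag^{-\theta}$. For every $\theta>0$ other than $1/2$, the minimax root mean squared error is shown to have the exact order

$$n^{-1/2}+n^{-4(s-d)/(4s+p)}+n^{-2(1+\kappa)(s-d)/(2s+p)},\qquad \kappa=\min\{\theta,\ \theta/2+1/4\},$$

and a wavelet estimator tuned to $s$ and $\theta$ attains it. At $\theta=1/2$ the same formula holds up to a factor $n^{o(1)}$.

*Key words and Phrases:* Quadratic functional; Minimax rate; Maximal correlation; Degenerate U-statistic; Birthday problem; Wavelets.

*AMS Subject classification:* Primary 62G07; Secondary 62C20, 60G10.

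## 1. Introduction

Bandwidth selection and the estimation of smooth nonlinear functionals of a density $f$ both lead to the quantities $I_\nu(f)=\int(\partial^\nu f)^2$, where $\nu$ is a multi-index of order $d$. For independent observations these were studied by Hall and Marron (1987), Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1997) and Giné and Nickl (2008). If $f$ has smoothness $s$ on $\mathbb R^p$, the best rate is $n^{-1/2}+n^{-4(s-d)/(4s+p)}$. Thus root-$n$ estimation is possible as soon as $s\ge 2d+p/4$, whereas substitution of a linear density estimator requires $s\ge 2d+p/2$. Prakasa Rao (1999) proposed a wavelet U-statistic for the problem on the line. His observations are independent, but his techniques come from the work of Masry (1994) on mixing sequences. This raises the question of how much of the gain over substitution survives dependence.

For $d=0$, Källberg, Leonenko and Seleznjev (2014) recovered the independent rates for $m$-dependent sequences, and Sang, Sang and Xu (2018) did so for a class of short memory linear processes. Bounds for U-statistics under various mixing conditions are due to Yoshihara (1976), Dehling and Wendler (2010) and Han (2018). Deb and Mukherjee (2024) found that independent rates persist under slow mixing in several other nonparametric problems. We know of no minimax result for $I_\nu(f)$ under $\rho$-mixing.

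We determine the minimax rate for bounded Sobolev densities under the condition $\rho(g)\le Ag^{-\theta}$. The result is exact up to constants for $\theta\ne1/2$, and up to $n^{o(1)}$ for $\theta=1/2$. For every $\theta>0$, this condition raises the variance of a sample average by at most a constant factor, so linear estimators of $f$ keep their usual rates. The rate for $I_\nu(f)$ nevertheless changes. As $\theta$ decreases to zero, the root-$n$ threshold moves from $2d+p/4$ to $2d+p/2$. For $d=0$, the independent rates hold at all smoothness levels if and only if $\theta\ge3/2$.

The upper bound rests on a dimension-free inequality for the inner product of two sums of a $\rho$-mixing sequence (Proposition 4.1). The lower bound rests on a $\rho$-mixing sequence of letters which, for $\theta<3/2$, avoids repetitions far longer than an independent sequence would (Proposition 6.1).

## 2. Wavelets and Maximal Correlation

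Let $H^s$ be the Sobolev space on $\mathbb R^p$, with $\|g\|_{H^s}^2=\int(1+|u|^2)^s|\hat g(u)|^2du$. Let $\phi$ be the tensor product of $p$ copies of a compactly supported orthonormal scaling function of class $C^r$, with $r>s$. Write $\phi_{\ell k}(x)=2^{\ell p/2}\phi(2^\ell x-k)$ for $k\in\mathbb Z^p$, and let $P_\ell$ be the orthogonal projection on their closed span.

**LEMMA 2.1.** (cf. Meyer (1992), Chapter 2). *For $\ell\ge0$ and $0\le t,u\le s$,*

$$\|g-P_\ell g\|_{L^2}\le C2^{-\ell t}\|g\|_{H^t},\qquad \|P_\ell g\|_{H^u}\le C2^{\ell(u-t)_+}\|g\|_{H^t}.\tag{2.1}$$

**DEFINITION 2.1.** (Kolmogorov and Rozanov (1960)). For a random sequence $(X_t)$ and $g\ge1$, the coefficient $\rho(g)$ is the supremum of $|\mathrm{corr}(U,V)|$ over all $a$ and all square integrable functions $U$ of $(X_t)_{t\le a}$ and $V$ of $(X_t)_{t\ge a+g}$.

Our dependence assumption is that, for given $A,\theta>0$,

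$$\rho(g)\le Ag^{-\theta},\qquad g\ge1.\tag{2.2}$$

Hilbert spaces are real and separable. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Hilbert–Schmidt inner product and norm, and $\|\cdot\|_{op}$ is the operator norm. For a random element $W$ put $\|W\|_q=(E\|W\|^q)^{1/q}$. If $U$ and $V$ in Definition 2.1 are Hilbert-valued, summation over coordinates gives

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le\rho(g)\,\|U-EU\|_2\,\|V-EV\|_2.\tag{2.3}$$

**LEMMA 2.2.** *Let $W_1,\dots,W_K$ be centred, identically distributed, Hilbert-valued variables satisfying (2.2). For $q\ge2$,*

$$\|W_1+\dots+W_K\|_q\le C(q,A,\theta)\sqrt K\,\|W_1\|_q.$$

**PROOF.** Consider a centred real sequence, not necessarily stationary, with $\sum_i\rho(2^i)^{2/q}<\infty$. Theorem 1.1 of Shao (1995) bounds the $q$-th absolute moment of a sum of $K$ consecutive terms by

$$C\{K^{q/2}\max\|W_i\|_2^q+K\max\|W_i\|_q^q\},$$

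the maxima being over those terms. One constant serves for all sequences satisfying (2.2). Indeed, a concatenation of independent such sequences again satisfies (2.2), by the Csáki–Fischer theorem (cf. Bradley (2005)).

In finite dimension, apply the real case to $\langle G,W_i\rangle$ for fixed $G$, and integrate the $q$-th moments over a standard Gaussian $G$. The general case follows by monotone convergence. □

## 3. Construction of the Wavelet Estimator

Fix $\nu$ with $|\nu|=d\ge0$, and fix $s>d$ and $A,B,\theta>0$. Let $\mathcal P$ be the class of strictly stationary sequences in $\mathbb R^p$ which satisfy (2.2) and have a marginal density $f$ with

$$\|f\|_{H^s}\le B,\qquad\|f\|_\infty\le B.\tag{3.1}$$

We observe $X_1,\dots,X_n$. Put

$$\kappa=\min\{\theta,\ \theta/2+1/4\},\qquad r_n=n^{-1/2}+n^{-\frac{4(s-d)}{4s+p}}+n^{-\frac{2(1+\kappa)(s-d)}{2s+p}}.\tag{3.2}$$

The letters $c,C$ denote positive constants which depend neither on $n$ nor on the member of $\mathcal P$.

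The estimator uses a subsample with gaps at many scales, in the manner of the Cantor-type blocking of Merlevède, Peligrad and Rio (2009). Let $m=4^J$ be the largest power of four with $13m\le n$. Define

$$k_j=2^{J+j},\qquad g_j=\left\lceil\frac{k_j}{(1+\min(j,J-j))^2}\right\rceil,\qquad0\le j\le J,$$

and

$$t_i=1+i+\sum_{j=0}^Jg_j\lfloor i/k_j\rfloor,\qquad0\le i<2m.\tag{3.3}$$

Then $t_{2m-1}\le2m(3+\pi^2/3)\le n$.

For a power of two $k\le m$, a *$k$-block* is a set $\{t_i:ak\le i<(a+1)k\}$ with $a$ an integer. All $k$-blocks are translates of one another. Consecutive $k_j$-blocks are at distance greater than $g_j$. In particular the two $m$-blocks, which we call the *halves*, are at distance greater than $m$.

Let $\Phi(x)=((-1)^d\partial^\nu\phi_{\ell k}(x))_{k\in\mathbb Z^p}$, regarded as a square summable sequence. We set

$$\hat I_\nu=\frac1{m^2}\sum_{i=0}^{m-1}\ \sum_{i'=m}^{2m-1}\langle\Phi(X_{t_i}),\Phi(X_{t_{i'}})\rangle,\tag{3.4}$$

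where $\ell$ is the largest integer with

$$2^\ell\le\min\{n^{2/(4s+p)},\ n^{(1+\kappa)/(2s+p)}\}.\tag{3.5}$$

The kernel in (3.4) is that of Prakasa Rao (1999), without truncation in $k$. In contrast to that paper, $s$ here measures the smoothness of $f$ itself.

## 4. Computation of the Minimax Mean Squared Error

By integration by parts, $\alpha=E\Phi(X_1)$ is the coefficient sequence of $P_\ell\partial^\nu f$. Compact support of $\phi$ gives $\|\Phi(x)\|\le C2^{\ell(d+p/2)}$. We may therefore write $\Phi(X_t)-\alpha=\lambda Y_t$, with $\lambda=C2^{\ell(d+p/2)}$ and $\|Y_t\|\le1$. If $S$ and $T$ are the sums of $Y_t$ over the two halves, then

$$\hat I_\nu=\|\alpha\|^2+\frac\lambda m\langle\alpha,S+T\rangle+\frac{\lambda^2}{m^2}\langle S,T\rangle.\tag{4.1}$$

Lemma 2.1 gives

$$0\le I_\nu(f)-\|\alpha\|^2=\|\partial^\nu f-P_\ell\partial^\nu f\|_{L^2}^2\le C2^{-2\ell(s-d)}.\tag{4.2}$$

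The function $\langle\alpha,\Phi(\cdot)\rangle$ equals $(-1)^d\partial^\nu P_\ell\partial^\nu f$, and its $L^2$ norm is at most $C2^{\ell(2d-s)_+}$ by (2.1). Since $f\le B$, Lemma 2.2 yields

$$\Big\|\frac\lambda m\langle\alpha,S+T\rangle\Big\|_2\le Cn^{-1/2}2^{\ell(2d-s)_+}.\tag{4.3}$$

Similarly $E\langle u,\Phi(X_1)\rangle^2\le C2^{2\ell d}\|u\|^2$ for every $u$. The covariance operator of $Y_1$ thus has operator norm at most $C2^{-\ell p}$ and trace at most one. Its Hilbert–Schmidt norm is therefore at most $C2^{-\ell p/2}$. The last term of (4.1) is now controlled by the following inequality, proved in Section 5.

**PROPOSITION 4.1.** *Let $(Y_t)$ be a strictly stationary, centred, Hilbert-valued sequence with $\|Y_t\|\le1$, satisfying (2.2) with $\theta\ne1/2$. Let $\gamma$ be the Hilbert–Schmidt norm of the covariance operator of $Y_1$. Let $S,T$ be the sums over the two halves of (3.3). Then*

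$$\|\langle S,T\rangle\|_2\le C(A,\theta)\,m\,(\gamma+m^{-\kappa}).\tag{4.4}$$

For $\theta\ne1/2$ it follows that

$$\|\hat I_\nu-I_\nu(f)\|_2\le C\Big\{2^{-2\ell(s-d)}+\frac{2^{\ell(2d-s)_+}}{\sqrt n}+\frac{2^{\ell(2d+p/2)}}n+\frac{2^{\ell(2d+p)}}{n^{1+\kappa}}\Big\}.\tag{4.5}$$

In the other direction, Section 6 shows that for every $\theta>0$ and all large $n$,

$$\mathcal R_n\equiv\inf_{\tilde I}\ \sup_{\mathcal P}E(\tilde I-I_\nu(f))^2\ge c\,r_n^2,\tag{4.6}$$

where the infimum is over all estimators based on $X_1,\dots,X_n$.

**THEOREM 4.1.** *Let $p\ge1$, $s>d\ge0$ and $A,B,\theta>0$. Let $\mathcal P$ be defined by (2.2) and (3.1), and $r_n$ by (3.2). If $\theta\ne1/2$, then for all large $n$*

$$c\,r_n^2\le\mathcal R_n\le\sup_{\mathcal P}E(\hat I_\nu-I_\nu(f))^2\le C\,r_n^2.$$

*If $\theta=1/2$, then $c\,r_n^2\le\mathcal R_n\le C_\epsilon n^\epsilon r_n^2$ for every $\epsilon>0$ and all large $n$. The factor $n^\epsilon$ can be omitted when $s>p/4$.*

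**PROOF.** The lower bound is (4.6). By (3.5), the first term of (4.5) is $O(r_n)$, and the last two terms do not exceed the first. The second term equals $n^{-1/2}$ if $s\ge2d$. Otherwise it does not exceed the first, because $2^{\ell s}\le n^{1/2}$.

For $\theta=1/2$, condition (2.2) also holds with any $\theta'<1/2$, and we use the estimator tuned to a $\theta'$ close to $1/2$. The third term of $r_n$ is at most the second exactly when $\kappa\ge p/(4s+p)$. If $s>p/4$, we can take $\theta'\ge p/(4s+p)$, and nothing is lost. □

Comparing the three exponents gives the following thresholds.

**COROLLARY 4.1.** *In Theorem 4.1, suppose $\theta\ne1/2$.*

*(i) $\mathcal R_n=O(1/n)$ if and only if*

$$s\ge\max\Big\{2d+\frac p4,\ \frac{p+4d(1+\kappa)}{2+4\kappa}\Big\}.$$

*(ii) For $d<s\le2d+p/4$, the minimax rate is that of independent observations if and only if*

$$\theta\ge\max\Big\{\frac p{4s+p},\ \frac{2p}{4s+p}-\frac12\Big\}.$$

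*For $d=0$, the independent rate holds at every $s>0$ if and only if $\theta\ge3/2$.*

**Remarks:** On the line, root-$n$ estimation of $\int f^2$ requires $s\ge1/(2+4\theta)$ when $\theta<1/2$. For the bandwidth functional $\int(f'')^2$, the threshold exceeds the classical value $17/4$ exactly when $\theta<1/18$.

For $p=1$, the exponent of the squared third term of $r_n$ tends to $4(s-d)/(2s+1)$ as $\theta\downarrow0$. This is the exponent displayed in the remarks after Theorem 4.1 of Prakasa Rao (1999).

A single use of (2.3) between the halves gives (4.4) only with $\theta/2$ in place of $\kappa$. The improvement comes from mixing within the halves.

## 5. Proof of Inequality (4.4)

Constants in this section do not depend on the Hilbert space or on $\gamma$, and we may take $m$ large. Let $\Gamma$ be the covariance operator of $Y_1$. If $S_a$ is the sum of $Y_t$ over a $b$-block, then Lemma 2.2, applied to $Y_t$ and to each $\langle u,Y_t\rangle$, gives

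$$\|S_a\|_q\le C_q\sqrt b,\qquad 0\preceq E(S_a\otimes S_a)\preceq Cb\,\Gamma.\tag{5.1}$$

For a run $I$ of at most $K$ consecutive $b$-blocks, put $\Sigma_I=\sum_{a\in I}S_a\otimes S_a$. By (5.1), $\|E\Sigma_I\|\le CKb\gamma$. By Lemma 2.2, $\|\Sigma_I-E\Sigma_I\|_2\le Cb\sqrt K$. For two such runs at distance at least $g$, (2.3) therefore gives

$$E\langle\Sigma_I,\Sigma_{I'}\rangle\le Cb^2(K^2\gamma^2+Kg^{-\theta}).\tag{5.2}$$

Write $\Sigma_k$ and $\Sigma_k'$ for the operators formed from all the $k$-blocks of the first and second halves. Put

$$\vartheta=\min(\theta,3/4),\qquad\omega=\max(\gamma,m^{-\vartheta}).$$

We first show that the block sums behave like nearly orthogonal vectors. The step from a small probability to a very small one borrows the idea of the inequality of Hoffmann-Jørgensen (1974).

**LEMMA 5.1.** *Let $0<\epsilon\le1/8$ and $Q>0$. There is a constant $C$ such that, for every power of two $k$ with $m\omega\le k\le m$,*

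$$P(\|\Sigma_k\|_{op}>\Lambda_k)\le Cm^{-Q},\qquad\Lambda_k=C(k+\omega m^{1+9\epsilon}).$$

*The same holds for $\Sigma_k'$.*

**PROOF.** *Step 1: normalization.* Let $L\in[m^\epsilon,2m^\epsilon)$ be a power of two, and let $b=k/L$. Then

$$b\ge m^{1-\vartheta-\epsilon}/2\ge m^{1/8}/2.$$

For each $b$-block put $w_a=b+\|S_a\|^2$ and $V_a=S_a/\sqrt{w_a}$, so that $\|V_a\|\le1$. For a run $I$ put $G_I=\sum_{a\in I}V_a\otimes V_a$.

The sum of the $w_a$ within a $k$-block has mean at most $Ck$. Its centred $L^q$ norm is at most $C_qb\sqrt L\le C_qkm^{-\epsilon/2}$. Taking $q$ large, all these sums are at most $Ck$ outside an event of probability $Cm^{-Q}$. Off that event, the inequality

$$\Big\langle u,\sum S_a\Big\rangle^2\le\sum w_a\sum\langle u,V_a\rangle^2,$$

used within each $k$-block, shows that $\|\Sigma_k\|_{op}\le Ck\|G_{\rm half}\|_{op}$.

Let $K_1=\lceil m^{-8\epsilon}/\omega\rceil$. A half splits into at most $1+2\omega m^{1+9\epsilon}/k$ runs of at most $K_1$ blocks of length $b$. It therefore suffices to prove, for each such run $I$, that

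$$P(\|G_I\|_{op}>C)\le Cm^{-Q-1}.\tag{5.3}$$

This is trivial if $K_1=1$, so assume $K_1\le2m^{-8\epsilon}/\omega$. Consider two runs $I',I''$ of at most $K\le K_1$ blocks, with at least $K$ blocks between them. Since $w_a\ge b$, (5.2) gives

$$E\langle G_{I'},G_{I''}\rangle\le C(K^2\gamma^2+K^{1-\vartheta}b^{-\vartheta})\le C(m^{-16\epsilon}+m^{-8\epsilon(1-\vartheta)+\epsilon\vartheta})\le Cm^{-\epsilon}.\tag{5.4}$$

*Step 2: few pairs are far from orthogonal.* Let $c_1=\min(\epsilon/2,\theta/8)$, and choose an integer $i_0$ with $c_1i_0\ge Q+3$. Put

$$z=2^{i_0},\qquad\eta=\min\{\epsilon/4,\ 1/(2z)\},\qquad D=\lceil m^\eta\rceil.$$

For $i=0,\dots,\lceil1/\eta\rceil$, cut $I$ from the left into runs of $D^i$ blocks, the last possibly shorter. These runs form a tree. It has at most $Cm$ nodes, and each node has at most $D$ children.

Call two nonadjacent children $I',I''$ of a node a *bad pair* if $\langle G_{I'},G_{I''}\rangle>D^{-2}$. By (5.4), a given pair is bad with probability at most $Cm^{-c_1}$. The *span* of a pair consists of its members and the children between them. Call a family of pairs *separated* if at least one child lies between any two of their spans.

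Let $\pi_i$ be the largest probability that a given separated family of $2^i$ pairs consists entirely of bad pairs. Split a family into its earlier and later halves, and apply (2.3) to the two indicators. This gives

$$\pi_{i+1}\le\pi_i^2+\rho(b)\pi_i\le Cm^{-c_1}\pi_i.$$

A node has at most $D^{2z}\le Cm$ families of $z$ pairs. Hence, outside an event of probability $Cm^{2-c_1i_0}\le Cm^{-Q-1}$, no node has a separated family of $z$ bad pairs.

*Step 3: ascending the tree.* Work outside this event, and scan the children of a node from the left. On reaching a child which forms a bad pair with an earlier child of the current segment, remove it and its successor, and begin a new segment. This happens fewer than $z$ times. We obtain at most $2z$ removed children and at most $z$ segments without bad pairs.

Suppose that every child has $\|G\|_{op}\le\zeta$, where $\zeta\ge1$. Take the children of one parity in one segment. The operator norm of the sum of their $G$'s equals that of the Gram matrix of their vectors $V_a$. The diagonal blocks of this matrix have operator norm at most $\zeta$. The remainder has squared Hilbert–Schmidt norm

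$$\sum_{I'\ne I''}\langle G_{I'},G_{I''}\rangle\le1.$$

The node therefore has $\|G\|_{op}\le2z\zeta+2z(\zeta+1)\le6z\zeta$. The leaves have norm at most one, so $\|G_I\|_{op}\le(6z)^{\lceil1/\eta\rceil}$. This proves (5.3). □

We turn to (4.4). Put $\tau=\max(\gamma,m^{-\kappa})$. If $\tau^2\ge m^{-\theta}$, the result follows from (5.2) with $K=1$ and $b=g=m$.

Otherwise let $K_*$ be the largest power of two not exceeding $m^{-\theta}\tau^{-2}$, and let $k_*=m/K_*$. Then

$$K_*\le m^{2\kappa-\theta}=m^{\min(\theta,1/2)},\qquad K_*\gamma\le m^{\kappa-\theta}.\tag{5.5}$$

In particular, $k_*$ is one of the $k_j$, and $k_*\ge m\omega$. Define

$$F(k,k')=\{m^2\tau^2+E\langle\Sigma_k,\Sigma'_{k'}\rangle\}^{1/2}.$$

By (5.2), $F(k_*,k_*)\le Cm\tau$. Also $\|\langle S,T\rangle\|_2\le F(m,m)$. We pass from $k_*$ to $m$ by doubling the blocks in the two halves alternately.

Let $k=k_j$ with $k_*\le k<m$, and let $T_1,\dots,T_{m/k}$ be the $k$-block sums of the second half. Then

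$$F(k,2k)^2-F(k,k)^2=2\sum_aE\langle\Sigma_kT_{2a-1},T_{2a}\rangle.$$

The variable $T_{2a}$ is centred, and its times follow all those in $\Sigma_kT_{2a-1}$ by more than $g_j$. By (2.3), (5.1) and the Cauchy–Schwarz inequality, the right side is at most

$$Cg_j^{-\theta}\sqrt m\,\Big\{E\sum_a\|\Sigma_kT_a\|^2\Big\}^{1/2}.$$

Now

$$\sum_a\|\Sigma_kT_a\|^2\le\|\Sigma_k\|_{op}\langle\Sigma_k,\Sigma_k'\rangle\le m^6.$$

Lemma 5.1 with $Q=4+2\kappa$ shows that its expectation is at most $C\Lambda_kF(k,k)^2$. Hence

$$F(k,2k)\le F(k,k)+Cg_j^{-\theta}\sqrt{m\Lambda_k}.$$

Doubling in the first half produces the terms $E\langle S_{2a-1},\Sigma'_{2k}S_{2a}\rangle$. Here the centred variable $S_{2a-1}$ precedes all the others by more than $g_j$. The same argument gives

$$F(2k,2k)\le F(k,2k)+Cg_j^{-\theta}\sqrt{m\Lambda_{2k}}.$$

Summing over the scales,

$$F(m,m)\le Cm\tau+C\sum_{j:\,k_j\ge k_*}g_j^{-\theta}\Big\{\sqrt{mk_j}+\sqrt\omega\,m^{1+9\epsilon/2}\Big\}.\tag{5.6}$$

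**Case (i).** Suppose $\theta<1/2$, so that $\kappa=\theta$ and $\omega=\tau$. The first part of the sum is governed by the largest scale:

$$\sum_j\sqrt m\,k_j^{1/2-\theta}(1+J-j)^{2\theta}\le Cm^{1-\theta}\le Cm\tau.$$

Since $k_*\ge m^{1-\theta}$, the second part is at most $C\sqrt\tau\,m^{1+5\epsilon-\theta(1-\theta)}$. With $5\epsilon=\theta(1/2-\theta)$, this equals $C\sqrt\tau\,m^{1-\theta/2}\le Cm\tau$.

**Case (ii).** Suppose $\theta>1/2$. Then $\kappa<\theta$ and $\vartheta>1/2$, so (5.5) gives $K_*\omega\le m^{-9\epsilon}$ for a small $\epsilon$ depending on $\theta$. The second term in braces in (5.6) is then at most the first. The sum is now governed by the smallest scale $k_0=\sqrt m$:

$$\sum_j\sqrt m\,k_j^{1/2-\theta}(1+j)^{2\theta}\le Cm^{3/4-\theta/2}=Cm^{1-\kappa}\le Cm\tau.$$

In both cases $F(m,m)\le Cm\tau$, which is (4.4). □

## 6. Proof of Inequality (4.6)

**PROPOSITION 6.1.** *Let $A,\theta>0$. For all large $n$, there are an integer $N\asymp n^{1+\kappa}$ and a strictly stationary sequence $(\xi_t)$ in $\{0,1,\dots,N\}$ with the following properties.*

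*(a) Condition (2.2) holds.*

*(b) $P(\xi_t=x)=q_N/N$ for $1\le x\le N$, where $q_N=(1-1/N)^{N-1}\ge1/e$.*

*(c) With probability at least $3/4$, no nonzero value occurs twice among $\xi_1,\dots,\xi_n$.*

**PROOF.** Let $H\ge1$ be a constant to be chosen, and put

$$(k,R,h)=\begin{cases}(8n,\ 1,\ \lceil Hn^{1+\kappa}\rceil),&\theta\le1/2,\\ (\sqrt n,\ 16n,\ \lceil Hn^{\kappa}\rceil),&\theta>1/2.\end{cases}$$

Let $N=Rh$, $\beta=k/h$ and $\mu=n/N$. Both $\beta$ and $\mu$ have the order of negative powers of $n$, and

$$\mu\le\beta,\qquad\sqrt{\beta\mu}\le Ck^{-\theta}/H,\qquad\beta\mu\le Cn^{-\theta}/H.\tag{6.1}$$

In this proof $C$ does not depend on $H$.

Independently for each edge $(t,t+1)$ of $\mathbb Z$, place a major cut with probability $1/(8n)$, a minor cut with probability $1/k-1/(8n)$, and no cut otherwise. The major cuts divide time into *epochs*. All the cuts together divide it into *spells*. Make the following choices independently and uniformly:

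- for each spell, an *urn* in $\{1,\dots,R\}$;
- for each epoch and each letter $x\in\{1,\dots,N\}$, an urn $\sigma_x$;
- for each spell and each letter, a *phase* modulo $h$.

The letter $x$ *fires* at time $t$ if its urn is the urn of the current spell and $t$ is congruent to its phase. Let $Z_t$ be the set of letters firing at $t$. Put $\xi_t=x$ if $Z_t=\{x\}$, and $\xi_t=0$ if $Z_t$ is not a singleton. These sequences are stationary. At a fixed time the letters fire independently with probability $1/N$, which gives (b).

With probability at least $7/8$, the interval $[1,n]$ lies in one epoch. If $\theta\le1/2$, it then lies in one spell, and no letter fires twice because $h\ge n$. If $\theta>1/2$, the expected number of pairs of spells meeting $[1,n]$ is at most $n$. Two of them therefore share an urn with probability at most $1/16$. The probability that one of them contains more than $h$ points of $[1,n]$ is at most $ne^{-1/\beta}\to0$. This proves (c).

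For (a), we show that for large $n$ the sequence $(Z_t)$ satisfies

$$\rho(g)\le C\{\sqrt{\beta\mu}\,e^{-g/(2k)}+\beta\mu\,e^{-g/(8n)}\},\qquad g\ge1.\tag{6.2}$$

By (6.1) the right side is at most $Cg^{-\theta}/H$, and we then take $H$ large. The decompositions over letters used below are those behind the tensorization of maximal correlation (cf. Witsenhausen (1975)).

Let $U$ and $V$ be centred functions of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge g}$, with unit variance. Condition on the cuts between $0$ and $g$. This changes the law of neither $U$ nor $V$.

Let $\mathcal E^-$ consist of the cuts and spell urns up to time $0$, together with all choices made in epochs before the one containing $0$. Let $O_x^-$ be the set of times $t\le0$ in that epoch at which $x$ fires. Then $U$ is a function of $\mathcal E^-$ and $O^-=(O_x^-)_x$. Define $\mathcal E^+$ and $O^+$ symmetrically from time $g$ onwards.

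**Case (i).** There is a major cut between $0$ and $g$. Then $U$ and $V$ are independent.

**Case (ii).** There is a minor cut but no major cut. This has probability at most $e^{-g/(8n)}$. Given the urns $\sigma=(\sigma_x)_x$ of the common epoch, $U$ and $V$ are independent. Hence

$$|EUV|\le\|u\|_2\|v\|_2,\qquad u=E(U\mid\sigma),\quad v=E(V\mid\sigma).$$

The function $u$ is unchanged when one permutation of the urns is applied to all the $\sigma_x$. Thus $E(u\mid\sigma_x)$ is constant, and therefore zero. The Hoeffding decomposition of $u$ consequently has the form $u=\sum_{|D|\ge2}u_D$, where $D$ ranges over sets of letters.

Given $\mathcal E^-$, the pairs $(\sigma_x,O_x^-)$ are independent and identically distributed. Let

$$b(y)=P(O_x^-\ne\emptyset\mid\sigma_x=y,\ \mathcal E^-),$$

and let $\bar b$ be its average over $y$. For a centred function $w$ of $\sigma_x$ we claim that, conditionally on $\mathcal E^-$,

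$$E\{E(w\mid O_x^-)^2\}\le2E\{(b(\sigma_x)+\bar b)w^2\}.\tag{6.3}$$

This is clear if $\bar b>1/2$. Otherwise, separating the outcome $O_x^-=\emptyset$ bounds the left side by

$$E(bw^2)+\frac{(E\,bw)^2}{1-\bar b}\le\frac{E(bw^2)}{1-\bar b},$$

which proves the claim.

Let $L_y$ count the times $t\le0$ of the epoch whose spell has urn $y$. Then $b(y)\le L_y/h$. Counting pairs of times in the same spell and in different spells gives

$$EL_y^2\le C(nk/R+n^2/R^2).$$

Therefore $Eb(y)^2\le C(\beta\mu+\mu^2)\le C\beta\mu$, and the same bound holds for $E\bar b^2$.

The variables $E(u_D\mid\mathcal E^-,O^-)$ are orthogonal. For each $D$, apply (6.3) in two coordinates $x,x'\in D$ and Jensen's inequality in the others. Since $\mathcal E^-$ is independent of $\sigma$,

$$\|E(u\mid\mathcal E^-,O^-)\|_2^2\le4\sum_DE\{(b(\sigma_x)+\bar b)(b(\sigma_{x'})+\bar b)u_D^2\}\le C\beta\mu\|u\|_2^2.$$

But $\|u\|_2^2=E(Uu)\le\|E(u\mid\mathcal E^-,O^-)\|_2$. Hence $\|u\|_2^2\le C\beta\mu$. The same holds for $v$, so $|EUV|\le C\beta\mu$.

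**Case (iii).** There is no cut. This has probability at most $e^{-g/k}$. If $g>h/2$, that probability is at most $e^{-g/(2k)}e^{-1/(4\beta)}$, which already fits (6.2) for large $n$. So let $g\le h/2$. We show that $|EUV|\le C\sqrt{\beta\mu}$.

Call the spell containing $0$ and $g$ the *central* spell. By symmetry we may fix its urn to be 1. Then $(\mathcal E^-,O^-)$ is independent of $\mathcal E^+$, and $(\mathcal E^+,O^+)$ is independent of $\mathcal E^-$. Put $\mathcal E=(\mathcal E^-,\mathcal E^+)$. The variables $E(U\mid\mathcal E)$ and $E(V\mid\mathcal E)$ are independent and centred.

Given $\mathcal E$, the pairs $(O_x^-,O_x^+)$ are independent. Reveal them one at a time, and let $U_x,V_x$ be the resulting martingale differences of $U,V$. Then

$$EUV=\sum_xEU_xV_x,\qquad\sum_x\|U_x\|_2^2\le1,\qquad\sum_x\|V_x\|_2^2\le1.$$

Moreover, $U_x$ is a function of $(\mathcal E^-,O^-)$, and $V_x$ is a function of $(\mathcal E^+,O^+)$. It suffices to prove

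$$|EU_xV_x|\le C\sqrt{\beta\mu}\,\|U_x\|_2\|V_x\|_2.\tag{6.4}$$

Let $\Omega^-$ be the event that at most $h/4$ times $t\le0$ belong to the central spell and at most $N/2$ belong to its epoch. Define $\Omega^+$ likewise, and put $\Omega=\Omega^-\cap\Omega^+$. For large $n$, each of $\Omega^\pm$ fails with probability at most $\beta\mu$. Since $U_x$ is independent of $\Omega^+$ and $V_x$ of $\Omega^-$, the complement of $\Omega$ contributes at most $2\sqrt{\beta\mu}\|U_x\|_2\|V_x\|_2$ to (6.4).

Let $F^\pm=\{O_x^\pm\ne\emptyset\}$ and $\pi^\pm=P(F^\pm\mid\mathcal E^\pm)$. Then $E\pi^\pm\le8\mu$, and $\pi^\pm\le1/2$ on $\Omega^\pm$. Let $U^0,V^0$ be the values of $U_x,V_x$ with $O_x^-,O_x^+$ replaced by $\emptyset$. Write $E'$ for expectation given $\mathcal E$ and the other letters. From $E'U_x=E'V_x=0$ we obtain

$$(U^0)^2\le4\pi^-E'U_x^2\ \text{ on }\Omega^-,\qquad(V^0)^2\le4\pi^+E'V_x^2\ \text{ on }\Omega^+.$$

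Put $\tilde U=1_{\Omega^-}(U_x-U^0)$ and $\tilde V=1_{\Omega^+}(V_x-V^0)$. Their norms are at most $2\|U_x\|_2$ and $2\|V_x\|_2$, and

$$E(1_\Omega U_xV_x)=E\tilde U\tilde V-E(1_\Omega U^0V^0).$$

By independence and the Cauchy–Schwarz inequality, the last term is bounded in absolute value by

$$4E\{(\pi^+E'U_x^2)^{1/2}(\pi^-E'V_x^2)^{1/2}\}\le32\mu\|U_x\|_2\|V_x\|_2.$$

The product $\tilde U\tilde V$ vanishes outside $\Omega\cap F^-\cap F^+$. On $\Omega$ the central spell has at most $h$ times, so $x$ fires there at most once. Let $F_1^+$ be the event that $x$ fires in a later spell of the epoch, and $F_1^-$ the event that it fires in an earlier one. Then

$$E|\tilde U\tilde V|\le\|\tilde U1_{F_1^+}\|_2\,\|\tilde V1_{F^-\cap\Omega^-}\|_2+\|\tilde U1_{F^+\cap\Omega^+}\|_2\,\|\tilde V1_{F_1^-}\|_2.\tag{6.5}$$

The other spells have fresh urns and phases. Therefore

$$P(F_1^+\mid\mathcal E^-,O^-)\le8\mu,\qquad P(F_1^-\mid\mathcal E^+,O^+)\le8\mu.$$

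Next condition on $(\mathcal E^+,O^+,\sigma)$ and suppose that $\Omega^+$ holds. For $x$ to fire in the central spell at a time $t\le0$ while $\Omega^-$ holds, we must have $\sigma_x=1$ and no central firing at a time $t\ge g$. Its phase is then uniform on at least $3h/4$ residues. The central spell has on average $k$ times $t\le0$. Hence

$$P(F^-\cap\Omega^-\mid\mathcal E^+,O^+)\le\tfrac43\beta+8\mu\le C\beta\quad\text{on }\Omega^+,$$

and the same holds with the signs exchanged. Substitution in (6.5) proves (6.4).

The three cases together give (6.2). □

We now derive the three terms of (4.6). Let $K$ be a smooth density supported in $[0,1]^p$. Choose a density $f_1$, constant and positive on $[0,1]^p$, with $\sqrt{f_1}$ smooth and compactly supported, such that

$$\|f_1\|_{H^s}\le B/2,\qquad2^{p+1}\|K\|_\infty\|f_1\|_\infty\le B.$$

A sufficiently wide dilation of a smooth bump with a flat top has these properties.

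*The first two terms.* These are the classical bounds for independent observations (cf. Bickel and Ritov (1988), Birgé and Massart (1995)). We recall the arguments for the present class.

The densities $f_1$ and $a^{-p}f_1(\cdot/a)$, with $a=1+cn^{-1/2}$, satisfy (3.1) and are at Hellinger distance $O(cn^{-1/2})$. Their functionals differ by the factor $a^{-p-2d}$. For small $c$, the two-point argument gives $\mathcal R_n\ge c'/n$.

Next let $\chi\ne0$ be smooth and supported in $(0,1)^p$, with $\int\chi=0$. For an integer $1/\delta$ and independent random signs $\varepsilon_j$, consider

$$f_1(x)\Big\{1+c\delta^s\sum_{j\in\{0,\dots,1/\delta-1\}^p}\varepsilon_j\chi(x/\delta-j)\Big\}.$$

For small $c$ these are densities satisfying (3.1). Each increases $I_\nu$ by the same positive multiple of $\delta^{2(s-d)}$. The chi-square divergence of the mixture of their $n$-fold products from $f_1^{\otimes n}$ is at most

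$$\{\cosh(Cc^2n\delta^{2s+p})\}^{\delta^{-p}}-1\le\exp(Cc^4n^2\delta^{4s+p})-1.$$

Taking $\delta\asymp n^{-2/(4s+p)}$ gives the second term.

*The third term.* We may assume that it is at least $n^{-1/2}$. Take $N$ and $(\xi_t)$ from Proposition 6.1. Define $\delta$ by

$$N\delta^{2s+p}=32\|K\|_{H^s}^2/B^2,$$

and put $K_\delta=\delta^{-p}K(\cdot/\delta)$ and $f_0=K_\delta*f_1$. The density $f_0$ satisfies (3.1).

Let $y=(y_1,\dots,y_N)$ and $(y_t')$ be drawn from $f_1$, and $(e_t)$ from $K$. All these draws are independent of one another and of $(\xi_t)$. Set

$$X_t=\begin{cases}y_{\xi_t}+\delta e_t,&\xi_t\ne0,\\ y_t'+\delta e_t,&\xi_t=0.\end{cases}$$

Let $P_y$ be the law of this sequence given $y$. It is stationary. It satisfies (2.2), as is seen by integrating out the independent noise. Its marginal density is

$$f_y=(1-q_N)f_0+q_N\bar f,\qquad\bar f=\frac1N\sum_{x=1}^NK_\delta(\cdot-y_x).$$

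If no nonzero letter is repeated, then after averaging over $y$ the variables $X_1,\dots,X_n$ are independent with density $f_0$. By (c), every event $D$ determined by the sample therefore satisfies

$$E\,P_y(D)\ge\tfrac34f_0^{\otimes n}(D).\tag{6.6}$$

We check (3.1) for $f_y$. First,

$$E\|\bar f-f_0\|_{H^s}^2\le\|K_\delta\|_{H^s}^2/N\le B^2/32,$$

so $\|f_y\|_{H^s}\le B$ with probability at least $7/8$. Second, $N\delta^p\asymp\delta^{-2s}$. By Chernoff's bound, with probability tending to one, each of the $O(\delta^{-p})$ grid cubes of side $\delta$ meeting the support of $f_1$ contains at most $2N\delta^p\|f_1\|_\infty$ of the $y_x$. In that case $\|f_y\|_\infty\le B$.

To evaluate $I_\nu(f_y)$, put

$$W_x=\partial^\nu K_\delta(\cdot-y_x)-\partial^\nu f_0,\qquad v=\delta^{-p-2d}\int(\partial^\nu K)^2.$$

By integration by parts, $\langle\partial^\nu K_\delta(\cdot-y_x),\partial^\nu f_0\rangle$ is uniformly bounded. Hence $\|W_x\|_{L^2}^2=v+O(1)$. The variables $\langle W_x,W_{x'}\rangle$, $x<x'$, are centred and uncorrelated. Their second moments are at most $Cv^2\delta^p$, because two bumps overlap with probability $O(\delta^p)$. Consequently, with $\bar W=N^{-1}\sum_xW_x$,

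$$I_\nu(f_y)-I_\nu(f_0)=q_N^2\|\bar W\|_{L^2}^2+2q_N\langle\partial^\nu f_0,\bar W\rangle=\frac{q_N^2v}N\{1+o_P(1)\}+O_P(N^{-1/2}).$$

Let $\Delta=q_N^2v/(4N)$. Then $\Delta\asymp N^{-2(s-d)/(2s+p)}$, which is the order of the third term of $r_n$. In particular $N^{-1/2}=o(\Delta)$. For large $n$ there is thus a set of $y$, of probability at least $3/4$, on which

$$P_y\in\mathcal P\qquad\text{and}\qquad I_\nu(f_y)-I_\nu(f_0)\ge2\Delta.$$

Given an estimator $\tilde I$, let $D=\{|\tilde I-I_\nu(f_0)|<\Delta\}$. If $f_0^{\otimes n}(D)\le1/2$, its risk under independent sampling from $f_0$ is at least $\Delta^2/2$. Otherwise (6.6) gives $EP_y(D)\ge3/8$. Some $y$ in the above set then has $P_y(D)\ge1/8$, and the risk under this $P_y$ is at least $\Delta^2/8$. This completes the proof of (4.6). □

**Remarks:** For $\theta<3/2$, the alphabet in Proposition 6.1 has size $o(n^2)$, so an independent sequence with the same marginal would repeat a nonzero letter with probability tending to one. In this range the exponent $1+\kappa$ cannot be lowered. Otherwise the preceding reduction would contradict the upper bound of Theorem 4.1 for $d=0$ and small $s$.
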